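# Benign Overfitting of Minimum-Norm Two-Layer ReLU Networks at Polynomial Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vanishing weight decay selects, among all networks that fit a training set, one with the smallest weights. In this paper, we ask whether such a network is consistent when the labels are noisy. We consider two-layer ReLU networks, Gaussian inputs in dimension $d$, Gaussian noise and $n=d^{\beta}$ samples. For every non-integer $\beta>1$, we prove that the minimum-norm interpolant converges in probability to the regression function, provided that this function can be approximated by networks of norm $o(\sqrt{n/d})$. The same holds for every interpolant of nearly minimum norm. The proof shows that the cost of memorizing noise and the complexity of the interpolants are governed by one localized Gaussian width, with matching leading constants. A distribution-free leave-one-out inequality turns this match into consistency.

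**Index Terms.** Benign overfitting, ReLU networks, weight decay, $\ell_1$-minimization, inradius, Gaussian width, universality.

## I. Introduction

Neural networks are often trained until they fit noisy labels exactly, and they can still predict well. This behavior is known as benign overfitting [1]. For a wide two-layer ReLU network, vanishing weight decay leads to the program

$$\min\ \tfrac12\sum_j\big(a_j^2+|w_j|^2+b_j^2\big)\quad\text{s.t.}\quad\sum_j a_j(w_j\cdot x_i+b_j)_+=y_i,\ \ i\le n. \tag{1.1}$$

This is $\ell_1$-minimization over the dictionary of all neurons [2], [3]. A basic question is whether its solution is consistent under label noise.

Existing results fall into two groups. The first concerns predictors that are linear in fixed features. Rotation-invariant kernel interpolation tolerates noise when $d^k\ll n\ll d^{k+1}$, but it learns only the part of the target of degree at most $k$ [4], [5]. Sharp results for general norms, including $\ell_1$, assume Gaussian features [6], [7]. Neurons are not Gaussian features, even when their inputs are Gaussian.

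The second group concerns networks that learn their features. In one dimension, overfitting is not benign [8], [9]. For classification, it is benign in several models in which $d$ exceeds $n$ [9], [10], and [9] explores intermediate dimensions experimentally. For $n\gg d$, the norm needed to memorize data is known up to logarithmic factors [11], and [12] studies generalization on noiseless parity data. These works leave the consistency of (1.1) for $n\gg d$ open.

The difficulty is that memorizing noise takes a norm of about $\sqrt{n/d}$, which is exactly where Rademacher bounds stop vanishing. Estimates that are tight up to constant factors therefore do not decide the question.

**Paper Contributions.** We prove that (1.1) is consistent between any two consecutive positive integer powers of $d$. The analysis has three main parts:

1. The localized Gaussian width of the network ball is locally flat at these sample sizes.
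2. Neurons memorize at least as cheaply as Gaussian features with the same covariance.
3. In any function class whose Gaussian complexity barely suffices to fit Gaussian noise, all interpolants are consistent. Unlike [6], this requires no assumption on the features.

We use several established techniques. These are Lindeberg replacement [13], [14], Hermite expansions of optimizers [15], matching bases for invariant tensors [16], flattening bounds for matrix chaos [17], and the harmonic construction of [11]. We remove a small residual at a price set by an inradius, as is done in noisy $\ell_1$-recovery [18], [19].

**Paper Organization.** Section II gives the model and the results. Section III proves them, using four lemmas whose proofs are in the Appendix. Section IV discusses what remains open.

## II. Problem Formulation and Main Results

Fix an integer $k\ge1$, $\delta\in(0,1/2)$ and $\sigma>0$. We let $d\to\infty$ with

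$$d^{k+\delta}\le n\le d^{k+1-\delta}. \tag{2.1}$$

We observe $y_i=f^*(x_i)+\sigma g_i$, where $x_i\sim\gamma=\mathcal N(0,I_d)$ and $g_i\sim\mathcal N(0,1)$ are all independent. We write $\|f\|$ for the $L^2(\gamma)$ norm and $\|f\|_n^2=\frac1n\sum_if(x_i)^2$. Errors are measured by

$$\mathcal R(f)=\mathbb E_x\min\{1,f(x)^2\}.$$

**Definition 2.1 (network norm).** Let $\Theta=\{(a,w,b):a=\pm1,\ |w|^2+b^2\le1\}$ and $\psi_\theta(x)=a(w\cdot x+b)_+$. For a probability measure $\mu$ on $\Theta$, put $\psi_\mu=\int\psi_\theta\,d\mu$ and $M_\mu=\int ww^\top d\mu$. The norm with unit ball $\mathcal B=\{\psi_\mu\}$ is denoted by $\|\cdot\|_{\mathcal B}$.

By homogeneity and Carathéodory's theorem, once the width exceeds $n$, every solution of (1.1) minimizes $\|\cdot\|_{\mathcal B}$ among interpolants.

**Definition 2.2 (localized width).** Let $G$ be the isonormal Gaussian process on $L^2(\gamma)$. We define

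$$\omega(r)=d^{-1/2}\,\mathbb E\sup\{G(f):f\in\mathcal B,\ \|f\|\le r\}.$$

Throughout the paper,

$$s=\sqrt{d/n},\qquad L=\exp\big((\log d)^{1/4}\big),\qquad\omega_*=\omega(2sL^6).$$

The number $L$ grows faster than every power of $\log d$ and more slowly than every power of $d$.

**Theorem 2.1.** *Assume (2.1), and assume that there are functions $f^\circ$ with*

$$\|f^\circ\|_{\mathcal B}=o(\sqrt{n/d}),\qquad\|f^*-f^\circ\|_{L^4(\gamma)}\to0. \tag{2.2}$$

*Let $\hat f$ be any measurable choice of an interpolant whose norm is at most $1+o(1)$ times the minimum. Then $\mathbb E\,\mathcal R(\hat f-f^*)\to0$.*

**Remark.** The conclusion says that $\hat f(x)-f^*(x)\to0$ in probability at a fresh point. If $|f^*|\le B$ for a constant $B$, then $\hat f$ clipped to $[-B,B]$ has vanishing excess squared risk. The norm condition in (2.2) is the one under which the usual Rademacher bound for norm-constrained training vanishes.

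**Example.** Let $f^*(x)=F(Ux)$, where $U$ has a fixed number of orthonormal rows and $F$ is a fixed Lipschitz function. Finite networks are dense in $L^4$ of a Gaussian measure, so (2.2) holds. Thus (1.1) learns all of $f^*$, for every $k$.

We also determine the norm of the solution.

**Theorem 2.2.** *The number $\omega_*$ lies between two positive constants. Under the assumptions of Theorem 2.1,*

$$\|\hat f\|_{\mathcal B}=(1+o_P(1))\,\frac{\sigma}{\omega_*}\sqrt{\frac nd}.$$

## III. Benign Overfitting Theory

Constants $c,C$ may depend on fixed parameters but not on $d$, and $\tilde O$ hides powers of $\log d$. A quantity is *negligible* if it is $O(d^{-A})$ for every $A$. "With high probability" means with probability tending to one. We write $[t]_R$ for $t$ clipped to $[-R,R]$.

We use the Dudley, Sudakov, Sudakov–Fernique and Gaussian concentration inequalities [20], and the Gaussian Poincaré inequality. We also use hypercontractivity [21]: a polynomial $p$ of degree $D$ in Gaussian variables satisfies $\|p\|_{L^q}\le(q-1)^{D/2}\|p\|_{L^2}$ for $q\ge2$.

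### A. Preliminary Lemmas

**Lemma 3.1.** *We have $c\le\omega(r)\le C$ for all $r\ge s$.*

The next lemma bounds the inradius of the dictionary. It loses logarithmic factors, so we apply it only to small residuals.

**Lemma 3.2.** *With high probability, every $v\in\mathbb R^n$ equals $(f(x_i))_{i\le n}$ for some $f$ with $\|f\|_{\mathcal B}=\tilde O(|v|/\sqrt d)$.*

The third lemma is the reason that integer exponents are excluded.

**Lemma 3.3.** *Fix $D$, and let $G$ be a standard Gaussian vector in $V=\bigoplus_{p\le D}(\mathbb R^d)^{\otimes p}$. Let $K=-K\subset V$ be compact, convex and $O(d)$-invariant. Suppose that $\mathbb E\sup_{f\in K}\langle G,f\rangle\le Cm$, where $d^{k+\delta/2}\le m\le d^{k+1-\delta/2}$. Then the Euclidean projection $F$ of $G$ onto $K$ satisfies $\mathbb E|F|^2=O(m/\sqrt{\log d})$.*

The last lemma holds for any distribution of the inputs.

**Lemma 3.4.** *Let $\mathcal F$ be the convex hull of finitely many fixed bounded functions, and let $1/n\le\eta\le1$. Suppose that*

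$$\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_ig_if(x_i)\le1+\eta.$$

*If a random $\tilde f\in\mathcal F$ satisfies $\mathbb E\frac1n\sum_i(1+|g_i|)\,|\tilde f(x_i)-g_i|\le\eta$, then $\mathbb E\,\mathcal R(\tilde f)\le C\eta^{1/4}$.*

### B. Main Results

Fix a small $\varepsilon>0$. We use two approximations of a neuron. The first is $P\psi_\theta$, where $P$ projects onto polynomials of degree at most $D$. Since $\psi_\theta$ is 1-Lipschitz, $\|\psi_\theta-P\psi_\theta\|\le D^{-1/2}$. The second is

$$\varphi_\theta(x)=a\,\phi(w\cdot x+b),\qquad\phi(t)=\mathbb E(t+\tau_0\zeta)_+.$$

Here $\zeta$ has an even Schwartz density with compactly supported Fourier transform. Hence $\phi$ is 1-Lipschitz and $|\phi^{(j)}|\le C^j$ for all $j\ge1$. We put $\varphi_\mu=\int\varphi_\theta\,d\mu$.

All three families are 1-Lipschitz maps from $(w,b)$ to $L^2(\gamma)$. By Dudley's bound, we can choose constants $D$ and $\tau_0$ such that $\|\varphi_\theta\|_{\mathcal B}\le1+\varepsilon$ and

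$$\mathbb E\sup_\theta|G(\psi_\theta-P\psi_\theta)|\le\varepsilon\sqrt d,\qquad\mathbb E\sup_\theta|G(\psi_\theta-\varphi_\theta)|\le\varepsilon\sqrt d. \tag{3.1}$$

Let $\Theta_0$ be an $n^{-10}$-net of $\Theta$ that contains $(\pm1,0,0)$ and has $\log|\Theta_0|=O(d\log d)$. We first show that $\omega_*$ is nearly attained by very small functions whose neurons point in many directions.

**Theorem 3.1 (Spread Measures).** *Let $\mathcal M$ be the convex set of probability measures on $\Theta_0$ with $\|\varphi_\mu\|\le2s/L$ and $\|M_\mu\|_F\le d^{-\delta/2}$. Then*

$$\mathbb E\sup_{\mu\in\mathcal M}G(\varphi_\mu)\ge(\omega_*-3\varepsilon-o(1))\sqrt d.$$

**Proof.** Define $\omega_D$ like $\omega$, with $P\mathcal B$ in place of $\mathcal B$. We take two steps.

*Step 1:* We show that $\omega_D(2sL^6)\le\omega_D(s/L^2)+o(1)$.

*Step 2:* We show that $\mathbb E\sup_{\mathcal M}G(P\psi_\mu)\ge(\omega_D(s/L^2)-o(1))\sqrt d$.

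These steps suffice. Indeed, by (3.1), we have $\omega_*\le\omega_D(2sL^6)+\varepsilon$, and replacing $P\psi_\mu$ by $\varphi_\mu$ costs at most $2\varepsilon\sqrt d$.

*Proof of step 1:* The Hermite expansion identifies polynomials of degree at most $D$ with the symmetric tensors in $V$, isometrically and equivariantly. Define

$$W(\lambda)=\mathbb E\max_{f\in P\mathcal B}\Big[\frac{G(f)}{\sqrt d}-\frac\lambda2\|f\|^2\Big],$$

and let $f_\lambda$ be the maximizer. Then $\lambda\sqrt d\,f_\lambda$ is the projection of $G$ onto $\lambda\sqrt d\,P\mathcal B$, a set of Gaussian width $O(\lambda d)$.

Put $\lambda_1=L^{-13}/s^2$ and $\lambda_2=L^5/s^2$. For $\lambda\in[\lambda_1,\lambda_2]$, Lemma 3.3 applies with $m=\lambda d$ and gives

$$-\lambda W'(\lambda)=\tfrac\lambda2\,\mathbb E\|f_\lambda\|^2=O(1/\sqrt{\log d}).$$

Hence $W(\lambda_1)-W(\lambda_2)=O(\log L/\sqrt{\log d})=o(1)$.

Restricting the maximum to $\|f\|\le2sL^6$ gives $W(\lambda_1)\ge\omega_D(2sL^6)-2/L$. Next, $Y=\sup_{P\mathcal B}G(f)/\sqrt d$ has a bounded second moment, and $\|f_{\lambda_2}\|\le s/L^2$ whenever $Y\le L/2$. Thus $W(\lambda_2)\le\omega_D(s/L^2)+O(1/L)$, which completes the step.

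*Proof of step 2:* Let $\Xi_\mu=(\varphi_\mu,M_\mu)\in L^2(\gamma)\oplus\mathbb R^{d\times d}$. By sampling from $\mu$ (Maurey's argument), every $\Xi_\mu$ is within $s/L$ of an average $\xi$ of $O(L^2/s^2)$ vectors $\Xi_\theta$ with $\theta\in\Theta_0$. The logarithm of the number of such centers is $\tilde O(dL^2/s^2)$. For each center with a nonempty feasible set, define

$$Y_\xi=\max\{G(P\psi_\mu):\ \|P\psi_\mu\|\le s/L^2,\ \|\Xi_\mu-\xi\|\le s/L\}.$$

Each $Y_\xi-\mathbb EY_\xi$ is subgaussian with parameter $s/L^2$. Therefore some fixed $\xi$ satisfies

$$\mathbb EY_\xi\ge\sqrt d\,\omega_D(s/L^2)-\tilde O(\sqrt d/L).$$

Consider the finite group generated by $a\mapsto-a$ and the signed permutations of the coordinates of $w$. Every image $\xi'$ of $\xi$ has $\mathbb EY_{\xi'}=\mathbb EY_\xi$. Average the maximizing measures of the $Y_{\xi'}$ over the group, and call the result $\bar\mu$. Then $\mathbb E\,G(P\psi_{\bar\mu})=\mathbb EY_\xi$.

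Moreover, $\Xi_{\bar\mu}$ is within $s/L$ of the group average of $\xi$, which is $(0,tI)$ with $0\le t\le1/d$. Rounding $\bar\mu$ to $\Theta_0$ therefore gives an element of $\mathcal M$. By Dudley's bound, rounding changes the expected objective by $o(1)$. ∎

We now transfer this width from Gaussian features to neurons.

**Theorem 3.2 (Cheap Memorization).** *Let $(x_i,z_i)$ be i.i.d. pairs with $x_i\sim\gamma$, $\mathbb Ez_i^2\to1$ and $\mathbb Ez_i^4\le C$. With high probability, some $f$ satisfies $f(x_i)=z_i$ for all $i$ and $\|f\|_{\mathcal B}\le(1+o(1))/(\omega_*s)$.*

**Proof.** Put $\alpha=\omega_*-4\varepsilon>0$ and $t_i=\alpha s[z_i]_{L^{1/4}}$. For rows $u_i\in\mathbb R^{\Theta_0}$ and a probability measure $\mu$ on $\Theta_0$, write $u_i(\mu)=\int u_i\,d\mu$. With $\pi$ uniform on $\Theta_0$, define

$$\mathcal E(\mu)=\sum_i(u_i(\mu)-t_i)^2+nL\|\varphi_\mu\|^2+dL^6\|M_\mu\|_F^2+\frac2L\mathrm{KL}(\mu\,\|\,\pi).$$

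Call row $i$ *real* if $u_i(\theta)=\varphi_\theta(x_i)$. Call it *Gaussian* if $u_i(\theta)=G_i(\varphi_\theta)$, where $G_i$ is an independent copy of $G$. We take three steps.

*Step 1:* We show that $\mathbb E\min\mathcal E=O(d/\sqrt L)$ when all rows are Gaussian.

*Step 2:* We show that making one row real raises $\mathbb E\min\mathcal E$ by at most $O(s^2/\sqrt L)$.

*Step 3:* We remove the remaining residual.

The uniform measure on $(\pm1,0,0)$ shows that $\min\mathcal E\le\sum_jt_j^2+o(d)$, which is always $O(d\sqrt L)$. We may thus discard events of negligible probability. Outside such an event, the Hoeffding and Bernstein inequalities give

$$\sum_jt_j^2\le(1+o(1))\alpha^2d,\qquad\max_{\theta\in\Theta_0}\sum_ju_j(\theta)^2\le nL. \tag{3.2}$$

*Proof of step 1:* Gordon's inequality [22] and Gaussian concentration give, with probability at least $1-2e^{-n}$,

$$\min_{|v|=1}\sup_{\mu\in\mathcal M}\sum_iv_iG_i(\varphi_\mu)\ \ge\ \mathbb E\sup_{\mathcal M}G(\varphi_\mu)-C\sqrt n\sup_{\mathcal M}\|\varphi_\mu\|.$$

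By Theorem 3.1, the convex set $\{(u_i(\mu))_i:\mu\in\mathcal M\}$ then contains the centered ball of radius $(\alpha+\varepsilon-o(1))\sqrt d$. In particular, it contains $(t_i)_i$. The corresponding $\mu$ has $\mathcal E(\mu)=\tilde O(d/L)$.

*Proof of step 2:* Condition on the other rows and labels, and assume (3.2) for them. Let $(u,t)$ be the row and label under consideration. Let $\mu$ minimize $\mathcal E$ with this row deleted. It has full support and objective value $O(d)$, so

$$\|\varphi_\mu\|^2\le Cs^2/L,\qquad\|M_\mu\|_F\le CL^{-3}. \tag{3.3}$$

Collect the quadratic terms in the Hilbert space vector

$$\Psi_\theta=\big((u_j(\theta))_{j\ne i},\ \sqrt{nL}\,\varphi_\theta,\ \sqrt d\,L^3ww^\top\big),\qquad\|\Psi_\theta\|\le C\sqrt{nL}.$$

A bar denotes centering under $\mu$. By the optimality of $\mu$, inserting the row raises the minimum by

$$\Delta=\min_\nu\Big[(u(\nu)-t)^2+\Big\|\int\bar\Psi\,d\nu\Big\|^2+\frac2L\mathrm{KL}(\nu\,\|\,\mu)\Big]. \tag{3.4}$$

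Define an operator into $L^2(\mu)$ by $(Sz)(\theta)=\langle z,\bar\Psi_\theta\rangle$, and put

$$A=(SS^*+I/L)^{-1},\qquad\kappa=A\bar u,\qquad p=u(\mu),$$

$$\chi=\langle\bar u,\kappa\rangle_\mu=\|S^*\kappa\|^2+\|\kappa\|_\mu^2/L.$$

The function $\kappa$ has mean zero under $\mu$. Real and Gaussian rows have the same second moments, so $\chi_0=\mathbb E\chi$ is the same for both. We will compare both increments with $t^2/(1+\chi_0)$.

*Moments of $\kappa$.* Since $AS=S(S^*S+I/L)^{-1}$, applying $A$ coordinatewise gives

$$(A\bar\Psi)_\theta=(S^*S+I/L)^{-1}\bar\Psi_\theta.$$

This vector has norm at most $CL\sqrt{nL}$. Reading off its second component, we obtain, for both kinds of row,

$$\mathbb E\,\kappa(\theta)^2\le CL^2\quad\text{for every }\theta. \tag{3.5}$$

We also have $\kappa(\theta)=L\bar u(\theta)-L\langle\bar\Psi_\theta,S^*A\bar u\rangle$ and $\|S^*A\|\le\sqrt L$. For a real row, $\kappa(\theta)$ is therefore a combination of the $\varphi_{\theta'}(x)$ whose coefficients have absolute sum at most $n$.

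Replace each $\varphi_{\theta'}$ by its Taylor polynomial in $w'\cdot x$ of degree less than $D_1=\lceil\log d/\sqrt{\log\log d}\rceil$. For fixed $q$, the error in $L^q$ is at most $(C/\sqrt{D_1})^{D_1}$, which is negligible. Since $D_1=o(\log d)$, hypercontractivity and (3.5) give

$$\max_\theta\mathbb E|\kappa(\theta)|^q\le d^{o(1)}\quad\text{for every fixed }q. \tag{3.6}$$

*A real row.* Let $\kappa'$ be the $\mu$-centering of $\kappa\mathbf 1\{|\kappa|\le s^{-1/2}\}$, and let $r=t/(1+\chi)$. Then $|r\kappa'|\le1/L$, so $\nu=(1+r\kappa')\mu$ is a probability measure with $2\,\mathrm{KL}(\nu\|\mu)\le(1+2/L)r^2\|\kappa'\|_\mu^2$. By (3.4),

$$\Delta\le\big(p+r\langle\kappa',\bar u\rangle_\mu-t\big)^2+(1+2/L)\,r^2\langle\kappa',A^{-1}\kappa'\rangle_\mu.$$

By (3.6), every fixed moment of $\|\kappa-\kappa'\|_\mu$ is negligible. Also, $\|A^{-1}\|\le CnL$, $\|A\|\le L$, and $\|u\|_\mu$ has bounded moments. Replacing $\kappa'$ by $\kappa$ thus changes the expectation of the right side negligibly. After this replacement, the right side is

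$$(p-r)^2+(1+2/L)r^2\chi\le\frac{t^2}{1+\chi}+p^2+2|pt|+\frac{2t^2}L.$$

By (3.3), the last three terms have expectation $O(s^2/\sqrt L)$.

As a function of $x$, the quantity $\sqrt\chi=\|A^{1/2}\bar u\|_\mu$ has Lipschitz constant at most $(L\|M_\mu\|_{\rm op})^{1/2}\le C/L$. The Poincaré inequality therefore gives

$$\mathbb E\big|(1+\chi)^{-1}-(1+\chi_0)^{-1}\big|\le C/L.$$

Since $t^2\le Cs^2\sqrt L$, we conclude that

$$\mathbb E\Delta_{\rm real}\le\frac{\mathbb Et^2}{1+\chi_0}+O(s^2/\sqrt L). \tag{3.7}$$

*A Gaussian row.* Now take $r=t/(1+\chi_0)$ and $z=rS^*\kappa$, so that $r\bar u-Sz=r\kappa/L$. In (3.4), use

$$(u(\nu)-t)^2\ge2r(t-u(\nu))-r^2,\qquad\Big\|\int\bar\Psi\,d\nu\Big\|^2\ge2\int Sz\,d\nu-\|z\|^2.$$

The variational formula for relative entropy then gives

$$\Delta\ge2r(t-p)-r^2-r^2\|S^*\kappa\|^2-\frac2L\log\int e^{r\kappa}d\mu.$$

Condition on $t$. Both $p$ and $\kappa(\theta)$ are centered Gaussians, and $r^2\,\mathbb E\kappa(\theta)^2\le1/L$ by (3.5). By Jensen's inequality, the logarithm has expectation at most $\frac12(1+1/L)r^2\,\mathbb E\|\kappa\|_\mu^2$. Hence

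$$\mathbb E\Delta_{\rm Gauss}\ge\frac{\mathbb Et^2}{1+\chi_0}-\frac{\mathbb Et^2}L.$$

Together with (3.7), this proves the step.

*Proof of step 3:* Since $ns^2=d$, the first two steps give $\mathbb E\min\mathcal E=O(d/\sqrt L)$ when all rows are real. The fourth-moment assumption gives $\mathbb E\sum_i(t_i-\alpha sz_i)^2=O(d/\sqrt L)$.

So, with high probability, some $\varphi_\mu$ fits $(\alpha sz_i)_i$ with a residual of Euclidean norm at most $\sqrt d\,L^{-1/5}$. Lemma 3.2 interpolates this residual at cost $o(1)$. Dividing by $\alpha s$ yields an interpolant of norm at most $(1+\varepsilon+o(1))/(\alpha s)$. The theorem follows because $\varepsilon$ is arbitrary and $\omega_*\ge c$. ∎

Next, we show that the same constant bounds the complexity of the interpolants.

**Theorem 3.3 (Complexity of Interpolants).** *There is a deterministic class $\mathcal F\ni0$, the convex hull of finitely many bounded functions, such that*

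$$\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_ig_if(x_i)\le\omega_*+o(1). \tag{3.8}$$

*Moreover, for each fixed $C_0$, with high probability every $f\in\mathcal B$ with $\|f\|_n\le C_0s$ has an approximant $f^\sharp\in\mathcal F$ with*

$$\frac1n\sum_i|f^\sharp(x_i)-f(x_i)/s|+\mathbb E_x|f^\sharp(x)-f(x)/s|\le1/L. \tag{3.9}$$

**Proof.** For $\theta\in\Theta_0$, put $\psi'_\theta=[\psi_\theta]_{\log d}$. The norm $\|\psi_\theta-\psi'_\theta\|$ is negligible. Let $R=sL^6$ and $N=\lceil(sL^5)^{-2}\rceil$.

Let $\mathcal C$ consist of $0$ and the functions $[f]_R/s$, where $f$ is an average of $N$ functions $\psi'_\theta$ and $\|f\|\le R$. Its members are bounded by $L^6$, and $\log|\mathcal C|=\tilde O(n/L^{10})$. We take $\mathcal F=\operatorname{conv}\mathcal C$.

*Step 1:* We prove (3.8) by replacing the samples with Gaussian processes.

*Step 2:* We prove (3.9) by sampling neurons.

*Proof of step 1:* Let $\beta_0=L^{-19/2}$. The soft maximum $\beta_0^{-1}\log\sum_{f\in\mathcal C}e^{\beta_0v_f}$ is within $\beta_0^{-1}\log|\mathcal C|=o(n)$ of $\max_fv_f$. Replace the summands $Y=(g_if(x_i))_f$ by $(G_i(f))_f$, one at a time. Both vectors are centered and have the same covariance, and their coordinates are $O(L^6)$-subgaussian.

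Adding $Y$ changes the soft maximum by $\beta_0^{-1}\log\int e^{\beta_0Y}d\nu$, for a probability measure $\nu$ on $\mathcal C$ that is independent of $Y$. By Jensen's inequality, the third derivative of $t\mapsto\log\int e^{tY}d\nu$ has absolute value at most

$$8\int|Y|^3e^{t(Y-\int Yd\nu)}d\nu.$$

For $0\le t\le\beta_0$, this has expectation $O(L^{18})$. Each replacement thus costs $O(\beta_0^2L^{18})=O(1/L)$.

The left side of (3.8) is therefore at most $n^{-1/2}\,\mathbb E\max_{\mathcal C}G(f)+o(1)$. Clipping is a contraction, so the Sudakov–Fernique inequality removes $[\cdot]_R$. Replacing $\psi'$ by $\psi$ costs a negligible amount. What remains is at most $\sqrt d\,\omega(2R)/(s\sqrt n)=\omega_*$.

*Proof of step 2:* Let $X_I$ have rows $x_i$, $i\in I$. By a union bound, with high probability $\|X_I\|_{\rm op}^2\le C(d+|I|\log d)$ for all $I$. Apply this to $I=\{i:|\psi_\theta(x_i)|>\log d\}$. We get $|I|=O(d/\log^2d)$. Hence $(\psi_\theta(x_i)-\psi'_\theta(x_i))_i$ has $\ell_2$-norm $O(\sqrt d)$ and $\ell_1$-norm $O(d)$.

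Given $f=\psi_\mu$, round $\mu$ to $\Theta_0$ and put $f'=\int\psi'_\theta\,d\mu$. It follows that

$$\|f'\|_n=O(s),\qquad\frac1n\sum_i|f(x_i)-f'(x_i)|+\|f-f'\|=O(s^2).$$

We use the following consequence of [23, Theorem 1]. For a class bounded by $B$, with worst-case Rademacher complexity $\mathfrak R_n$, with probability at least $1-1/n$ all members satisfy

$$\|f\|^2\le C\big(\|f\|_n^2+\mathfrak R_n^2\log^3n+B^2\log n/n\big).$$

The convex hull of the $\psi'_\theta$ has $\mathfrak R_n=\tilde O(s)$, so $\|f'\|=\tilde O(s)$.

Let $f_N$ be the average of $N$ functions $\psi'_\theta$ drawn independently from $\mu$. Taking the expectation over these draws, define

$$f^\sharp=s^{-1}\,\mathbb E\big([f_N]_R\,\mathbf 1\{\|f_N\|\le R\}\big)\in\mathcal F.$$

By bounded differences, the event $\|f_N\|>R$ has negligible probability. So does the event $|f_N(x)-f'(x)|>R/2$, for each $x$. Treating the cases $|f'(x)|\le R/2$ and $|f'(x)|>R/2$ separately gives

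$$|sf^\sharp(x)-f'(x)|\le6f'(x)^2/R,$$

up to a uniformly negligible term. Both the sample average and the population average of this bound are $\tilde O(s/L^6)$, which proves (3.9). ∎

We can now combine the two estimates.

**Proof of Theorems 2.1 and 2.2.** Put

$$z_i=g_i+(f^*-f^\circ)(x_i)/\sigma,\qquad h=(\hat f-f^\circ)/\sigma,$$

so that $h(x_i)=z_i$. If $f$ is the function given by Theorem 3.2, then $f^\circ+\sigma f$ interpolates the data. By (2.2) and the near-minimality of $\hat f$, with high probability

$$\|h\|_{\mathcal B}\le(1+o(1))/(\omega_*s). \tag{3.10}$$

Fix $\eta\in(0,1/2)$ and put $\alpha=\omega_*/(1+\eta)$. With high probability, we have $\alpha sh\in\mathcal B$, $\|h\|_n\le2$ and $\max_i|g_i|\le\log d$, and (3.9) applies. On this event set $\tilde f=(\alpha sh)^\sharp/\alpha$, and otherwise set $\tilde f=0$.

By (3.8), the class $\mathcal F/\alpha$ has Gaussian complexity at most $1+\eta+o(1)$. By (3.9) and (2.2),

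$$\mathbb E\frac1n\sum_i(1+|g_i|)\,|\tilde f(x_i)-g_i|\to0.$$

Lemma 3.4, applied with $2\eta$, gives $\mathbb E\,\mathcal R(\tilde f)\le C\eta^{1/4}$. Since $\mathcal R$ is 2-Lipschitz in $L^1(\gamma)$, (3.9) gives $\mathbb E\,\mathcal R(h)\le C\eta^{1/4}+o(1)$. As $\eta$ is arbitrary and $\|f^*-f^\circ\|\to0$, Theorem 2.1 follows.

For Theorem 2.2, Lemma 3.1 bounds $\omega_*$, and (3.10) gives the upper bound on the norm. Suppose that, along a subsequence, $\|h\|_{\mathcal B}\le(1-\eta)/(\omega_*s)$ with probability at least $p_0>0$. Apply (3.9) to $\alpha sh$, with $\alpha=\omega_*/(1-\eta)$ on this event and $\alpha=(1-o(1))\omega_*$ elsewhere.

Since $\frac1n\sum_ig_iz_i\to1$ in probability, the supremum in (3.8) is at least $\alpha-o(1)$ with high probability. It is always nonnegative. Its expectation is therefore at least $(1+p_0\eta)\omega_*-o(1)$, which contradicts (3.8). ∎

## IV. Conclusions

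We showed that minimum-norm two-layer ReLU networks overfit benignly on Gaussian data at every non-integer polynomial sample size above $d$. We also identified their norm to leading order in terms of a localized Gaussian width.

The results do not cover the windows $n=d^{k+o(1)}$, where kernel interpolants are known to have peaks in their risk. They also do not control the squared risk of the unclipped predictor, which is sensitive to rare large errors. Both questions remain open, as does the extension to non-Gaussian inputs and noise.

## Appendix A. Proof of Lemma 3.1

The upper bound follows from Dudley's inequality. For the lower bound, split $x=(x',x'')$ into two nearly equal halves. Define $Uf(x)=\mathbb Ef(x'/2+\sqrt3\,\xi/2,\ x'')$, where $\xi$ is standard Gaussian.

This operator turns a neuron into a mixture over biases, and Jensen's inequality gives $U\mathcal B\subset\mathcal B$. It multiplies the Hermite component of degree $l$ in $x'$ by $2^{-l}$. For $p=4k+4$ and unit vectors $w,u$, define

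$$h_{w,u}=\prod_{l=0}^{p-1}(U-2^{-l})\,(w\cdot x'+u\cdot x'')_+ .$$

Then $\|h_{w,u}\|_{\mathcal B}\le2^{p+1}$, and

$$\langle h_{w,u},h_{\tilde w,\tilde u}\rangle=\sum_{l\ge p,\ j\ge0}c_{lj}^2\,(w\cdot\tilde w)^l(u\cdot\tilde u)^j,$$

with square-summable coefficients that do not depend on $d$. The even Hermite coefficients of the ReLU are nonzero, so $c_{p2}\ne0$.

For fixed $w$, the functions $h_{w,u}$ and $h_{w,\tilde u}$ are therefore a constant distance apart when $|u\cdot\tilde u|\le1/2$. Sudakov's inequality gives $\mathbb E\max_uG(h_{w,u})\ge c\sqrt d$.

Fix $d^{k+1}$ unit vectors $w$ whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Random vectors have this property with high probability. For each $w$, choose a maximizing $u$, and average the resulting functions. The average has squared norm $O(d^{-k-1})\le s^2$. Dividing it by $2^{p+1}$ proves that $\omega(s)\ge c$. ∎

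## Appendix B. Proof of Lemma 3.2

With high probability, $|x_i\cdot x_j/d-\mathbf 1\{i=j\}|\le C\sqrt{\log d/d}$ for all $i,j$. We work on this event. By duality, it suffices to prove that $\sqrt d=\tilde O(H)$ for every unit vector $v$, where

$$H=\sup_\theta\sum_iv_i\psi_\theta(x_i).$$

Put $b=C_1\log d$, with $C_1$ large, and $J=\{i:|v_i|\le8b/\sqrt d\}$.

*Large entries.* Let $I=\{i\notin J:v_i>0\}$ and $w=d^{-1/2}\sum_{j\in I}\epsilon_jv_jx_j$, with random signs $\epsilon_j$. By the Markov and Hoeffding inequalities, there is a choice of signs for which $|w|\le2$ and, for every $i$, the terms $j\ne i$ contribute at most $b$ in absolute value to $w\cdot x_i$.

Then $(|w\cdot x_i|-b)_+$ vanishes off $I$ and is at least $\sqrt d\,v_i/4$ on $I$. This function is a sum of two neurons. Treating the negative entries in the same way, we obtain

$$\|v_{J^c}\|_1\le\sqrt d\,|v_{J^c}|^2=\tilde O(H). \tag{B.1}$$

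*Small entries.* We adapt the construction of [11]. Let $p=2k+4$, let $\mathrm{He}_p$ be the monic Hermite polynomial, and let $z\sim\mathcal N(0,I/d)$. Put $Q_i=\mathrm{He}_p(z\cdot x_i)$.

By the generating function of the Hermite polynomials, $\mathbb EQ_iQ_j$ is a homogeneous polynomial of degree $p$ in $x_i\cdot x_j/d$, $|x_i|^2/d-1$ and $|x_j|^2/d-1$. It equals $p!+o(1)$ for $i=j$, and it is $\tilde O(d^{-p/2})=o(1/n)$ otherwise. Hence the vector $u=d^{-1/2}\sum_{j\in J}v_jQ_jx_j$ satisfies

$$\mathbb E|u|^2=(p!+o(1))|v_J|^2,\qquad\mathbb E(u\cdot x_i)^2=\tilde O(1)\quad\text{for all }i.$$

By hypercontractivity and the Paley–Zygmund inequality, there is a $z$ for which $|u|^2\ge c|v_J|^2$, while $|z|$, $|u|$ and all the numbers $|z\cdot x_i|$ and $|u\cdot x_i|$ are $\tilde O(1)$.

The function $(p+1)\mathrm{He}_p(z\cdot x)(u\cdot x)$ is the derivative at zero of the polynomial $t\mapsto\mathrm{He}_{p+1}((z+tu)\cdot x)$. It is thus a fixed linear combination of the values at $t=0,\dots,p+1$. By Taylor's formula with integral remainder, each of these ridge polynomials agrees on the sample with a network of norm $\tilde O(1)$. Therefore

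$$c\sqrt d\,|v_J|^2\le\sqrt d\,|u|^2=\sum_{i\in J}v_iQ_i\,(u\cdot x_i)=\tilde O\big(H+\|v_{J^c}\|_1\big).$$

Combining this with (B.1) completes the proof. ∎

## Appendix C. Proof of Lemma 3.3

The projection is odd and equivariant. Its Jacobian $J$ is symmetric, with $0\preceq J\preceq I$ almost everywhere. Gaussian integration by parts gives

$$\mathbb E\|J\|_F^2\le\mathbb E\operatorname{tr}J=\mathbb E\langle G,F\rangle\le Cm.$$

Let $F_j=\mathbb E\nabla^jF\in V^{\otimes(j+1)}$ be the Hermite coefficients, with derivatives in the weak sense. Then

$$\mathbb E|F|^2=\sum_{j\ge1}\frac{|F_j|^2}{j!},\qquad\sum_{j\ge1}j\,\frac{|F_j|^2}{j!}=\mathbb E\|J\|_F^2.$$

The terms with $j>\sqrt{\log d}$ thus contribute $O(m/\sqrt{\log d})$. Fix $j\le\sqrt{\log d}$.

The tensor $F_j$ is $O(d)$-invariant. By the first fundamental theorem of invariant theory [24], it lies in the span of the *matching tensors*. To form one, choose a degree $p_l\le D$ for each slot $l=0,\dots,j$, pair up all the indices, take the product of the corresponding Kronecker deltas, and normalize to unit length.

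There are $\exp(O(j\log(j+1)))=d^{o(1)}$ matching tensors. Distinct ones have inner product in $[0,1/d]$. Hence

$$|F_j|^2\le2\sum_T\langle F_j,T\rangle^2. \tag{C.1}$$

Fix a matching tensor $T$. For a set $I$ of slots with $0\in I$ and $1\notin I$, let $T_I$ be the flattening of $T$ whose rows are indexed by the slots in $I$. If $e(I)$ pairs cross this cut, then $T_I$ has $d^{e(I)}$ nonzero singular values, all equal to $d^{-e(I)/2}$. Let $e_0=\min_Ie(I)$. This is an integer between $0$ and $D$.

Let $G_2,\dots,G_j$ be independent standard Gaussian vectors, and realize $G$ as their normalized sum. Put $Z=T(\cdot,\cdot,G_2,\dots,G_j)$. Integration by parts gives

$$\langle F_j,T\rangle=(j-1)^{(j-1)/2}\,\mathbb E\langle J,Z\rangle. \tag{C.2}$$

For $j=1$, we take $Z=T$ and read the prefactor as one. We bound (C.2) in two ways.

First, the minimum cut shows that $Z$ has rank at most $d^{e_0}$. Also, $\mathbb E\|Z\|_F^2=1$. Since $\|J\|_{\rm op}\le1$, we get $|\mathbb E\langle J,Z\rangle|\le d^{e_0/2}$.

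Second, let $\|\cdot\|_q$ be the Schatten norm, with $q=\log d$. The noncommutative Khintchine inequality [25] bounds $(\mathbb E\|\sum_l\xi_lX_l\|_q^q)^{1/q}$, for standard Gaussian $\xi_l$, by $C\sqrt q$ times the larger of the Schatten norms of the horizontal and vertical concatenations of the $X_l$. Applying it once for each of $G_2,\dots,G_j$ gives

$$(\mathbb E\|Z\|_{\rm op}^q)^{1/q}\le(C\sqrt q)^{j-1}\max_I\|T_I\|_q\le d^{-e_0/2+o(1)}.$$

Now $|\langle J,Z\rangle|\le\|Z\|_{\rm op}\operatorname{tr}J$. Since $\operatorname{tr}J\le\dim V$ and $(\dim V)^{1/q}\le C$, Hölder's inequality gives $|\mathbb E\langle J,Z\rangle|\le m\,d^{-e_0/2+o(1)}$.

Use the first bound if $e_0\le k$ and the second if $e_0\ge k+1$. In both cases, $|\langle F_j,T\rangle|\le\sqrt m\,d^{-\delta/4+o(1)}$. By (C.1), the terms with $j\le\sqrt{\log d}$ contribute at most $m\,d^{-\delta/2+o(1)}$. ∎

## Appendix D. Proof of Lemma 3.4

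Put $\tau=\eta^{1/4}$ and $\ell_i(f)=g_if(x_i)-\tau|f(x_i)-g_i|$. For $m\in\{n-1,n\}$, let $f_m$ maximize

$$\sum_{i\le m}\ell_i(f)+\tau^3n\,\mathcal R(f)$$

over $\mathcal F$, with ties broken measurably and symmetrically in the samples. Note that

$$\ell_i(\tilde f)\ge g_i^2-(1+|g_i|)\,|\tilde f(x_i)-g_i|.$$

Compare $f_n$ with $\tilde f$ and take expectations. The two hypotheses and exchangeability give

$$\mathbb E|f_n(x_n)-g_n|\le(2\eta+\tau^3)/\tau\le3\tau^2. \tag{D.1}$$

By Jensen's inequality, $\mathbb E\sup_f\sum_{i<n}g_if(x_i)\le n(1+\eta)$. Comparing $f_{n-1}$ with $\tilde f$ therefore gives

$$\mathbb E\,\mathcal R(\tilde f)\le\mathbb E\,\mathcal R(f_{n-1})+\frac{2\eta+1/n}{\tau^3}\le\mathbb E|f_{n-1}(x_n)|+3\tau. \tag{D.2}$$

Adding the optimality inequalities of $f_{n-1}$ and $f_n$ shows that $\ell_n(f_n)\ge\ell_n(f_{n-1})$. If $\tau<g_n<2\tau$, then $\ell_n(f)$ is strictly increasing in $f(x_n)$. On this event we have $f_{n-1}(x_n)\le f_n(x_n)$, and hence

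$$(f_{n-1}(x_n)-2\tau)_+\le|f_n(x_n)-g_n|.$$

The event has probability at least $c\tau$ and is independent of $f_{n-1}(x_n)$. By (D.1), $\mathbb E(f_{n-1}(x_n)-2\tau)_+\le C\tau$. The event $-2\tau<g_n<-\tau$ bounds the negative part in the same way. Thus $\mathbb E|f_{n-1}(x_n)|\le C\tau$, and (D.2) completes the proof. ∎
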